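\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\medskip\noindent{\em #1}:}

\begin{document}

\title{Unlinkable Biometric Identification Systems With Noisy Enrollment for a Gaussian Source in Randomly Rotated Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a hidden Gaussian source that is enrolled, through independent noisy measurements, in $m$ identification systems whose public records must not reveal that they belong to one person. We assume that the coordinates of the systems differ by independent, uniformly random rotations, which the attacker knows and the codes do not use. For this model we determine the capacity region of all $4m$ identification, secrecy, storage, and privacy-leakage rates, for both generated and chosen keys. It consists of the single-system inequalities of Yachongka, Yagi, and Oohama and one new inequality for each set of two or more systems. In particular, if two systems run a common code and enrollment is at least as accurate as the probe used for identification, then the identification capacity is half the mutual information between two probes, however good the enrollment is. Without rotations, we determine the identification--secrecy region when one probe has at least the signal-to-noise ratio of $m-1$ enrollments combined.
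\end{abstract}

\section{Introduction}
Willems et al.\ \cite{willems} found how many users a biometric identification system (BIS) can tell apart. Later work added secret keys and privacy \cite{itw}, and noisy enrollment \cite{gk}. For a Gaussian source with noisy enrollment, Yachongka, Yagi, and Oohama \cite{yyo} obtained the trade-off among identification, secrecy, storage, and privacy-leakage rates of one BIS.

A person usually enrolls in several systems, and their public records can sometimes be matched with each other \cite{stp}. We ask how well the systems can perform if such matching must be impossible. There is a real conflict here. To identify one of exponentially many users, a record must depend strongly on a fresh measurement of its owner, called a probe. Yet it must be independent of the records computed from other fresh measurements.

Key secrecy and privacy under repeated enrollment were studied in \cite{lhp,wrdi}. The closest work is by G\"unl\"u \cite{gunlu}, who requires independent helper data for two enrollments of a finite-alphabet source. That model has no identification rate, and its inner and outer bounds do not match in general.

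We give the exact capacity region for any fixed number of the Gaussian systems of \cite{yyo}, under one assumption: each system sees the source in its own, uniformly random, orthonormal coordinates. The assumption has two motivations. Independently trained face recognition networks produce features that agree approximately up to a rotation, which an attacker can estimate \cite{faces}. Also, cancelable biometrics deliberately applies a random transform before encoding \cite{prc}. The codes themselves are arbitrary and may be designed jointly. The region shows that accurate enrollment is of limited use, because a finer description of the user is also easier to link. We also treat identical coordinates when the probe is accurate enough and storage and privacy-leakage are unconstrained.

The coding scheme is Gaussian quantization with binning, analyzed with the likelihood encoder \cite{scp}. The main work is the converse, which needs a \emph{lower} bound on the dependence between arbitrary encodings. We extend the converted system of \cite{yyo} to a continuum of noise levels. A sample-path form of the single-crossing property \cite{gwsv} attaches a Gaussian test channel to every code (Lemma~\ref{lem:path}). We then replace the codes by their test channels one at a time (Lemma~\ref{lem:swap}).

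Lemma~\ref{lem:swap} is a one-sided form of an additivity rule postulated by Reeves \cite{reeves}. Rigorous results on orthogonally invariant models such as \cite{lfsw,openai} concern product priors and do not cover codes, so we prove the form we need. The proof draws on the interpolation and Hamilton--Jacobi methods \cite{bm,mourrat}, and on the Gaussianity of random projections \cite{df}.

\section{System Model and Converted System}
\subsection{Notation and System Model}
Logarithms are natural, $[a:b]=\{a,\dots,b\}$, and we omit the block length $n$ from vectors. An \emph{observation} of a vector is the output of an arbitrary channel with that input. Different channels use independent noise. The information density $\imath(A;B)$ is the log-density of the joint law relative to the product of the marginals. The total correlation $D(A_1,\dots,A_r)$ is the relative entropy between the joint law and the product of the marginals.

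For random quantities, $o(\cdot)$ is meant in probability. We often use the following fact, which applies to every information density:
\begin{equation}\label{tail}
Ee^{-T}\le1\quad\Longrightarrow\quad \Pr\{T<-z\}\le e^{-z}\ \text{ and }\ E\max\{T,0\}\le ET+1 .
\end{equation}

Fix $0<\rho_1,\rho_2<1$ and the number $m$ of systems. Users have independent bio-data $X\sim\mathcal N(0,I_n)$. Let $\Theta_1,\dots,\Theta_m$ be independent Haar orthogonal matrices. In system $k$, a user has features $X_k=\Theta_kX$, and the enrollment measurement and the probe are
\[
Y_k=\rho_1X_k+N_{1k},\qquad Z_k=\rho_2X_k+N_{2k},
\]
with independent noises $N_{ak}\sim\mathcal N(0,(1-\rho_a^2)I_n)$.

System $k$ enrolls $M_{I,k}$ users and has its own independent public random seed $Q_k$. In the generated-secret model, a possibly randomized encoder maps $(Y_k,Q_k)$ to a key $S_k\in[1:M_{S,k}]$ and public helper data $J_k\in[1:M_{J,k}]$. In the chosen-secret model, $S_k$ is an independent uniform input of the encoder. The decoder receives $Q_k$, the helper data of all users of system $k$, and the probe of user $W$. It must output $W$ and the key of that user.

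Encoders and decoders do not have access to the rotations. The attacker knows $\Omega=(\Theta_k,Q_k)_{k\le m}$. The systems use a \emph{common code} if they have the same encoder, decoder, and seed distribution. The \emph{aligned model} is the variant with $\Theta_k=I_n$ for all $k$.

\subsection{Converted System}
In \cite{yyo}, $Y$ is regarded as the input, and $X$ and $Z$ as successively noisier versions of it. We use all noise levels at once. The \emph{path} of a standard Gaussian vector $Y$ is
\[
\eta(s)=sY+\beta(s),\qquad s\ge0,
\]
where $\beta$ is an independent standard Brownian motion. The value $\eta(s)$ has signal-to-noise ratio (SNR) $s$ and is a sufficient statistic for the path up to $s$. Put
\[
s_1=\frac{\rho_1^2}{1-\rho_1^2},\qquad s_2=\frac{\rho_2^2}{1-\rho_2^2},\qquad s_0=\frac{\rho_1^2\rho_2^2}{1-\rho_1^2\rho_2^2}.
\]
If $\eta$ is the path of $Y_k$, then up to scaling $(Y_k,X_k)$ has the law of $(Y_k,\eta(s_1))$, and $(Y_k,Z_k)$ has the law of $(Y_k,\eta(s_0))$.

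The \emph{test channel} with parameter $\alpha\in[0,1]$ is $U=\sqrt{1-\alpha}\,Y+\sqrt\alpha\,N$, with $N$ standard Gaussian. It satisfies
\[
\frac1nI(U;\eta(s))=g_\alpha(s):=\frac12\log\frac{1+s}{1+\alpha s}.
\]
Thus $g_\alpha(s_0)$, $g_\alpha(s_1)$, and $g_\alpha(\infty)=\frac12\log\frac1\alpha$ are the per-letter values of $I(U;Z)$, $I(U;X)$, and $I(U;Y)$.

Let $U_k$ be obtained from $Y_k$ with parameter $\alpha_k$. Then $\Theta_k^\top U_k$ is a Gaussian observation of $X$ with SNR $\sigma_k=\sigma(\alpha_k)$, and for $\T\subseteq[1:m]$ the per-letter total correlation of $(\Theta_k^\top U_k)_{k\in\T}$ is $D_\T$, where
\[
\sigma(\alpha)=\frac{(1-\alpha)\rho_1^2}{1-(1-\alpha)\rho_1^2}\in[0,s_1],\qquad
D_\T=\frac12\log\frac{\prod_{k\in\T}(1+\sigma_k)}{1+\sum_{k\in\T}\sigma_k}.
\]

\section{Statement of Results}
\subsection{Problem Formulation and Main Results}
In the following definition, $S_k$ and $J_k$ belong to one user who is enrolled in all $m$ systems.

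\begin{Definition}
Nonnegative rates $(R_{I,k},R_{S,k},R_{J,k},R_{L,k})_{k\le m}$ are achievable if, for every $\delta>0$ and all large $n$, there are codes such that for every $k$
\begin{gather}
\max_i\Pr\{\text{decoder $k$ errs}\mid W=i\}\le\delta,\qquad \tfrac1n\log M_{I,k}\ge R_{I,k}-\delta,\label{def:id}\\
R_{S,k}-\delta\le\tfrac1nH(S_k|Q_k)\le\tfrac1n\log M_{S,k}\le R_{S,k}+\delta,\label{def:key}\\
\tfrac1n\log M_{J,k}\le R_{J,k}+\delta,\qquad \tfrac1nI(X_k;J_k|Q_k)\le R_{L,k}+\delta,\label{def:cost}\\
\tfrac1nD(S_k,J_1,\dots,J_m\mid\Omega)\le\delta.\label{def:link}
\end{gather}
The sets of achievable rates in the generated- and chosen-secret models are denoted by $\mathcal R_G$ and $\mathcal R_C$.
\end{Definition}

Condition \eqref{def:link} is unlinkability. The $m$ records must look like records of $m$ unrelated people, and together they must hide each key. For $m=1$ it is the usual secrecy condition.

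\begin{Theorem}\label{thm:main}
In the model with independent Haar rotations, $\mathcal R_G$ is the set of nonnegative rates for which there are $\alpha_1,\dots,\alpha_m\in(0,1]$ such that, for every $k$ and every nonempty $\T\subseteq[1:m]$,
\begin{align}
\sum_{j\in\T}R_{I,j}+\max_{j\in\T}R_{S,j}&\le\sum_{j\in\T}g_{\alpha_j}(s_0)-D_\T
=\frac12\log\frac{1+\sum_{j\in\T}\sigma_j}{\prod_{j\in\T}\bigl(1+(1-\rho_2^2)\sigma_j\bigr)},\label{reg:set}\\
R_{J,k}&\ge g_{\alpha_k}(\infty)-g_{\alpha_k}(s_0)+R_{I,k},\label{reg:store}\\
R_{L,k}&\ge g_{\alpha_k}(s_1)-g_{\alpha_k}(s_0)+R_{I,k}.\label{reg:leak}
\end{align}
The region $\mathcal R_C$ is obtained by adding $R_{S,k}$ to the right-hand side of \eqref{reg:store}. In both models, rates that do not depend on $k$ are achievable with a common code if and only if the inequalities hold with $\alpha_1=\dots=\alpha_m$. All these statements remain true if the factor $\frac1n$ is removed from \eqref{def:link}.
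\end{Theorem}

For $m=1$ these are the regions of \cite{yyo}. The price of unlinkability is the term $D_\T$ for $|\T|\ge2$.

\begin{Corollary}\label{cor}
In the model of Theorem~\ref{thm:main}, let $m\ge2$, let the key rates be zero, and leave storage and privacy-leakage unconstrained. The supremum of $\sum_kR_{I,k}$ is
\[
C^{\rm sum}_m=\frac12\log\frac{1+js_1}{(1+(1-\rho_2^2)s_1)^j},\qquad j=\min\{m,\lceil s_2/s_1\rceil\}.
\]
The identification capacity of each system under a common code is
\[
C_m=\frac1{2m}\log(1+m\sigma)-\frac12\log\bigl(1+(1-\rho_2^2)\sigma\bigr),\qquad \sigma=\min\Bigl\{s_1,\frac{s_2}{m-1}\Bigr\}.
\]
In particular, if $\rho_1\ge\rho_2$, then per letter
\[
C_m^{\rm sum}=I(Y;Z),\qquad C_2=\frac14\log\frac1{1-\rho_2^4}=\frac12I(Z;Z'),
\]
where $Z$ and $Z'$ are two probes of one user in one system.
\end{Corollary}

\begin{proof}
The ratio in \eqref{reg:set} is a quotient of affine functions of each $\sigma_k$. Its maximum over $[0,s_1]^m$ is therefore at a vertex. Increasing the number of coordinates equal to $s_1$ from $j$ to $j+1$ raises it exactly when $js_1<s_2$. When $j$ systems have the same $\sigma$ and the same rate, the constraint for all $j$ of them implies those for subsets, since $\frac1j\log(1+j\sigma)$ decreases in $j$. This gives $C_m^{\rm sum}$. It also shows that $C_m$ is the maximum over $\sigma\in[0,s_1]$ of the displayed expression, whose derivative has the sign of $s_2-(m-1)\sigma$.
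\end{proof}

When the probe is accurate enough, the rotations can be dispensed with.

\begin{Theorem}\label{thm:aligned}
Let $(m-1)s_1\le s_2$, and leave storage and privacy-leakage unconstrained. In the aligned model, with either kind of key, the closure of the set of achievable $(R_{I,k},R_{S,k})_{k\le m}$ is given by \eqref{reg:set} with $\sigma_1=\dots=\sigma_m=s_1$.
\end{Theorem}

\begin{Remark}
The rotations cannot be dropped in general. Let $m=2$ and $\rho_1>\rho_2$. Aligned systems can use disjoint halves of the coordinates, and each then approaches the rate $\frac12I(Y;Z)$. The bound \eqref{reg:set} for $\T=\{1,2\}$ reaches $I(Y;Z)$ only if $\{\sigma_1,\sigma_2\}=\{0,s_1\}$, which leaves one system with rate zero. This also shows that $\mathcal R_G$ need not be convex.
\end{Remark}

\subsection{Examples}
Table~\ref{tab} evaluates Corollary~\ref{cor} at four parameter pairs used in \cite{yyo}. The first two rows differ only in the enrollment noise. Reducing it helps a single system, but does not help two or more systems with a common code. Two such systems should describe $X$ no more accurately than a probe does, even if storage is free. The last row shows that a better probe does help.

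\begin{table}[!ht]
\caption{Unlinkable identification capacities with random rotations, in bits per letter.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\rho_1^2$&$\rho_2^2$&$I(Y;Z)$&$C_2$&$C_3$&$C_{10}$&$C_{10}^{\rm sum}$\\\hline
$3/4$&$2/3$&0.500&0.212&0.126&0.033&0.500\\
$15/16$&$2/3$&0.708&0.212&0.126&0.033&0.708\\
$15/16$&$11/12$&1.415&0.662&0.416&0.116&1.415\\
$3/4$&$14/15$&0.868&0.570&0.422&0.131&1.342\\\hline
\end{tabular}
\end{table}

\section{Proof of the Region $\mathcal R_G$}
\subsection{Converse Part}
We work with information densities, because an arbitrary code may behave differently on different realizations. The first lemma describes how information accumulates along a path. The channels in Lemmas~\ref{lem:path} and \ref{lem:swap} may vary arbitrarily with the dimension, so the error terms are uniform over channels.

\begin{Lemma}\label{lem:path}
Let $v\sim\mathcal N(0,I_d)$ have path $\eta$ and observation $B$. Let $\hat v(s)$ and $\Sigma(s)$ be the posterior mean and covariance of $v$ given $(B,\eta(s))$. Let $b(s)$ be $1-|\hat v(s)|^2/d$, clipped to $[0,1/(1+s)]$. Fix $\bar s>s_0$, and let $s,s'$ be independent and uniform on $[0,\bar s]$. As $d\to\infty$, the following hold.
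\begin{itemize}
\item[(a)] $E\tr\Sigma(s)^2=O(d)$. If a vector $h$ is a function of $B$ and the path up to $s$, and $E|h|^4=O(d^2)$, then
\[
h\cdot(v-\hat v(s))=o(d),\qquad |v-h|^2=d\,b(s)+|\hat v(s)-h|^2+o(d).
\]
\item[(b)] On $\{s<s'\}$, we have $b(s')\le b(s)/\bigl(1+(s'-s)b(s)\bigr)+o(1)$.
\item[(c)] $\sup_{t\le\bar s}\bigl|\imath(B;\eta(t))-\frac d2\int_0^t\bigl(\frac1{1+r}-b(r)\bigr)dr\bigr|=o(d)$.
\item[(d)] For each $\epsilon>0$, with probability tending to one there is $\alpha\in[0,1]$ such that the function $\frac1d\imath(B;\eta(t))-g_\alpha(t)$ at $t=s_0$ is within $\epsilon$ of its minimum on $[0,\bar s]$.
\end{itemize}
\end{Lemma}

\begin{proof}
Put $\bar v(r)=\eta(r)/(1+r)$, and let $\tilde\beta(t)=\eta(t)-\int_0^t\hat v$ be the innovation Brownian motion. The standard filtering and likelihood-ratio formulas \cite{ls} are
\begin{equation}\label{filter}
\hat v(t)=\hat v(0)+\int_0^t\Sigma\,d\tilde\beta,\qquad
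\imath(B;\eta(t))=\int_0^t(\hat v-\bar v)\cdot d\tilde\beta+\frac12\int_0^t|\hat v-\bar v|^2dr.
\end{equation}

(a) The first formula gives $\int_0^{\bar s}E\tr\Sigma(r)^2dr\le d$. Hence
\[
E\bigl(h\cdot(v-\hat v)\bigr)^2=E\,h^\top\Sigma h\le(E|h|^4\,E\tr\Sigma^2)^{1/2}=O(d^{3/2}).
\]
Use this for $h$ and for $\hat v$, together with $|v|^2=d+o(d)$. This proves the second claim with the unclipped $b$. The choices $h=\hat v$ and $h=\bar v$ show that clipping changes $b$ by $o(1)$.

(b) Put $t=s'-s$, and apply (a) at $s'$ to
\[
h=\frac{\hat v(s)+b(s)(\eta(s')-\eta(s))}{1+tb(s)}.
\]
The new Brownian increment is independent of the past, so $|v-h|^2=d\,b(s)/(1+tb(s))+o(d)$.

(c) By Doob's inequality, the supremum of the stochastic integral in the second formula of \eqref{filter} has mean $O(\sqrt d)$. By (a), $|\hat v-\bar v|^2/d=1/(1+s)-b(s)+o(1)$. The error is bounded in $L^2$, so it also vanishes in $L^1$ and can be integrated.

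(d) We may assume $s_0+\epsilon\le\bar s$. Draw $r$ uniformly from $[s_0,s_0+\epsilon]$, and choose $\alpha$ so that $b_*(t)=\alpha/(1+\alpha t)$ equals $b(r)$ at $t=r$. The function $b_*$ satisfies (b) with equality. Hence $b(s)\le b_*(s)+o(1)$ for $s>r$, and $b(s)\ge b_*(s)-o(1)$ for $s<r$. By (c), the function in question is uniformly $\frac12\int_0^t(b_*-b)+o(1)$. It is thus minimal at $r$ up to $o(1)$, and its values at $r$ and $s_0$ differ by at most $\epsilon/2+o(1)$.
\end{proof}

Now take achievable rates and a sequence of codes with $\delta\to0$. We first consider one system and omit its index. Both $B=(Q,J)$ and $B^+=(Q,S,J)$ are observations of $Y$. With $\eta$ the path of $Y$, put
\[
\phi(s)=\tfrac1n\imath(B;\eta(s)),\qquad \phi^+(s)=\tfrac1n\imath(B^+;\eta(s)).
\]

\head{Analysis of Identification and Secrecy Rates}
Let $W$ be uniform. If the probe were independent of the database, the decoder would find $W$ with probability at most $1/M_I$. By a change of measure, the probability that it finds $W$ while $\imath(B;Z)\le\log M_I-z$ is at most $e^{-z}$. So \eqref{def:id} gives $\phi(s_0)\ge R_I-o(1)$.

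By \eqref{def:key} and \eqref{def:link}, $H(S|B)\ge\log M_S-3n\delta$. Applying \eqref{tail} to $T=\log M_S+\log P(S|B)$ gives $-\log P(S|B)=nR_S+o(n)$. Fano's inequality gives $H(S|B,Z)=o(n)$, because the records of other users are independent of $(S,J,Z)$ given $Q$. Since
\[
n(\phi^+(s)-\phi(s))=\log P(S|B,\eta(s))-\log P(S|B),
\]
we obtain
\begin{equation}\label{profiles}
\sup_s\bigl(\phi^+(s)-\phi(s)\bigr)\le R_S+o(1),\qquad \phi^+(s_0)\ge R_I+R_S-o(1).
\end{equation}

\head{Analysis of Storage and Privacy-Leakage Rates}
Fix $\epsilon>0$ and $\bar s=s_1+1/\epsilon$. Let $\mathcal E(\alpha)$ be the event that $\phi(s_1)\le R_L+\epsilon$ and
\begin{equation}\label{tangent}
\min\{\phi(s),\,\phi^+(s)-R_S\}\ge R_I+g_\alpha(s)-g_\alpha(s_0)-\epsilon\quad\text{for all }s\in[0,\bar s].
\end{equation}
By \eqref{profiles} and Lemma~\ref{lem:path}(d) for $B^+$, with probability tending to one \eqref{tangent} holds for some $\alpha$ in a fixed finite grid. By \eqref{def:cost}, $E\phi(s_1)\le R_L+\delta$. So \eqref{tail} and Markov's inequality keep $\Pr\{\phi(s_1)\le R_L+\epsilon\}$ bounded away from zero. Along a subsequence, each system $k$ therefore has a deterministic $\alpha_k$ with
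\[
\Pr\mathcal E_k(\alpha_k)\ge c_0>0 .
\]
For a common code we take all $\alpha_k$ equal.

Taking $s=0$ in \eqref{tangent} gives \eqref{reg:set} for $|\T|=1$, up to $\epsilon$. Taking $s=s_1$ gives \eqref{reg:leak}, up to $2\epsilon$. Also $n\phi(\bar s)\le-\log P(J|Q)\le\log M_J+o(n)$ by \eqref{tail}, so
\begin{equation}\label{storagebound}
R_{J,k}\ge R_{I,k}+g_{\alpha_k}(\bar s)-g_{\alpha_k}(s_0)-\epsilon .
\end{equation}

We also need the events $\mathcal E_k(\alpha_k)$ to occur together. They are independent given $X$. By rotation invariance, their conditional probabilities are functions $p_k(|X|)$. The Cauchy--Schwarz inequality for a Gaussian shift gives
\[
p_k(r')^2\le e^{s_1(r-r')^2}p_k(r).
\]
Choose a constant $t$ such that $|X|\in[\sqrt n-t,\sqrt n+t]$ with probability at least $1-c_0/2$. Then $p_k\ge c_0/2$ somewhere in this interval, so $p_k\ge(c_0/2)^2e^{-4s_1t^2}$ throughout it. Consequently
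\begin{equation}\label{together}
\liminf\ \Pr\bigcap_{k\le m}\mathcal E_k(\alpha_k)>0 .
\end{equation}

The remaining inequalities rest on the next lemma. It bounds how much less linkable a rotated code can be than a test channel.

\begin{Lemma}\label{lem:swap}
Let $x\sim\mathcal N(0,I_n)$ and $y=\rho_1\Theta x+N$, where $\Theta$ is Haar, $N\sim\mathcal N(0,(1-\rho_1^2)I_n)$, and $x,\Theta,N$ are independent. Let $x$ have observation $A$ and path $\xi$, and let $y$ have observation $B$ and path $\eta$. For $\alpha\in[0,1]$ and $\sigma=\sigma(\alpha)$,
\[
\imath(A;B,\Theta)\ge\imath(A;\xi(\sigma))+\min_{0\le s\le s_1}\bigl\{\imath(B;\eta(s))-ng_\alpha(s)\bigr\}-o(n).
\]
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:path}(c), the right-hand side divided by $n$ is uniformly close to a function of $\sigma$ with a fixed Lipschitz constant. It therefore suffices to prove the claim with $\sigma$ uniform on $[0,s_1]$.

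Below, $s,s'$ are uniform on $[0,s_1]$, $\ell$ is uniform on $[0:n-1]$, and $d=n-\ell$. Conditional expectations are taken at fixed values of these parameters, while $o(\cdot)$ includes their randomness. Note that $n/d$ is bounded in probability. Constants $c$ depend only on $\rho_1$.

\head{Step 1 (Interpolation)}
Let $(e_i)$ be an independent uniform orthonormal basis, and put
\[
f_i=\Theta e_i,\quad u_i=e_i\cdot x,\quad v_i=f_i\cdot y,\quad \xi_i=e_i\cdot\xi(\sigma),\quad \eta_i=f_i\cdot\eta(s).
\]
The two bases are independent of each other and of the pairs $(u_i,v_i)$. These pairs are i.i.d.\ Gaussian with unit variances and correlation $\rho_1$. Let $K(u,v)$ be their density relative to the product of the marginals. Write $P$ for the true law, and $P_\ell$ for the law obtained by making $u_i$ and $v_i$ independent for $i>\ell$.

The likelihood ratio of one coordinate of a path is
\[
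L_s(v,\eta)=\sqrt{1+s}\,\exp\Bigl(v\eta-\frac{sv^2}2-\frac{\eta^2}{2(1+s)}\Bigr).
\]
Let $\pi_A$ be the posterior of $x$ given $A$, let $\pi_B$ be that of $y$ given $B$, and define
\[
\Xi_\ell(s)=\iint\prod_{i\le\ell}K(e_i\cdot x',f_i\cdot y')\prod_{i>\ell}L_\sigma(e_i\cdot x',\xi_i)L_s(f_i\cdot y',\eta_i)\;\pi_A(dx')\pi_B(dy').
\]
Then
\begin{equation}\label{ends}
\log\Xi_0(s)=\imath(A;\xi(\sigma))+\imath(B;\eta(s)),\qquad \log\Xi_n(s)=\imath(A;B,\Theta).
\end{equation}
The normalized integrand is the posterior of $(x,y)$ under $P_\ell$, given $A$, $B$, the bases, and $(\xi_i,\eta_i)_{i>\ell}$. We call it \emph{the posterior}, also when we work under $P$.

Let $\F_\ell$ be generated by $x,y,A,B$, both paths, and $(e_i,f_i)_{i\le\ell}$. This is an increasing filtration. The product over $i>\ell$ depends on the remaining basis vectors only through their spans. Hence $\Xi_\ell$ and the posterior are $\F_\ell$-measurable. Under $P_\ell$ and given $\F_\ell$, the two remaining bases are independent and uniform in these spans.

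On $\F_{\ell+1}$ we thus have $dP/dP_\ell=K(u_{\ell+1},v_{\ell+1})\Lambda$, where $\Lambda$ is the $P_\ell$-mean of $\prod_{i>\ell+1}K(u_i,v_i)$ given the norms of $(u_i)_{i>\ell+1}$ and $(v_i)_{i>\ell+1}$. In Mehler's expansion of this product, Hermite polynomials of degree $r$ have weight $\rho_1^r$. The radial ones span one dimension for even $r$ and none for odd $r$. So $E_\ell\Lambda^2\le1/(1-\rho_1^4)$. The factor $K$ is independent of $\Lambda$ under $P_\ell$, and $E_\ell K^2=1/(1-\rho_1^2)$. By Cauchy--Schwarz,
\begin{equation}\label{transfer}
E|T|\le c\,(E_\ell T^2)^{1/2}\quad\text{for every $\F_{\ell+1}$-measurable }T.
\end{equation}
In particular, $\F_{\ell+1}$-measurable errors that are $o(1)$ under $P_\ell$ are $o(1)$ under $P$.

Put $\Delta_\ell(s)=\log(\Xi_{\ell+1}(s)/\Xi_\ell(s))$. Then $\Delta_\ell=\log\langle K\rangle-\log\langle L_\sigma L_s\rangle$, where the factors have index $\ell+1$, and $\langle\cdot\rangle$ is the posterior mean with $\xi_{\ell+1},\eta_{\ell+1}$ removed from the data. By Jensen's inequality, each logarithm is bounded below by the posterior mean of a quadratic polynomial, whose variables are Gaussian with bounded variance under $P_\ell$. For the upper tails, use $E_\ell\langle K\rangle=1$ and $L_s(\cdot,\eta)\le\sqrt{1+s}\,e^{\eta^2/(2s(1+s))}$. These bounds give $E_\ell\Delta_\ell^4\le c$, and so by \eqref{transfer}
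\begin{equation}\label{moment}
E\Delta_\ell^2\le c .
\end{equation}

\head{Step 2 (Dependence on $s$)}
Write $\bm u,\bm v,\bm\xi,\bm\eta\in\mathbb R^d$ for the coordinates with $i>\ell$, and $\hat{\bm u},\hat{\bm v}$ for the posterior means. Under $P_\ell$, apply Lemma~\ref{lem:path} to $\bm u$ at SNR $\sigma$ and to $\bm v$ at SNR $s$, each time with all other data as the observation. Call the clipped variances $a(s)$ and $b(s)$, respectively. They are $\F_\ell$-measurable.

On $\{s<s'\}$ we have $b(s')\le b(s)+o(1)$ by part (b). We also have $a(s')\le a(s)+o(1)$, by part (a) at $s'$ with $h=\hat{\bm u}(s)$. By \eqref{transfer}, both bounds hold under $P$.

Define $\alpha',\alpha''\in[0,1]$ by $a=\alpha'/(1+\alpha'\sigma)$ and $b=\alpha''/(1+\alpha''s)$, and put
\[
w=\sigma(\alpha'),\qquad p(s)=\frac{(w-s)(1+\alpha s)}{1+\alpha w},\qquad q(s)=\frac12\Bigl(\frac{\alpha}{1+\alpha s}-b(s)\Bigr).
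\]
Both $p$ and $q$ are bounded Lipschitz functions of $(a,b,s)$. Moreover, $p$ decreases in $a$, $q$ decreases in $b$, and $0\le w\le s_1$. Therefore
\begin{gather}
(p(s')-p(s))(q(s')-q(s))\ge-c|s'-s|-o(1),\label{comonotone}\\
-cs\le p(s)\le c(s_1-s).\label{boundary}
\end{gather}
Let $G_\ell(s)=\log\Xi_\ell(s)-(n-\ell)g_\alpha(s)$. Under $P_\ell$, $\log(\Xi_\ell(s)/\Xi_\ell(0))$ is the information density between $\bm\eta$ and the other data. Lemma~\ref{lem:path}(c) and \eqref{transfer} give
\begin{equation}\label{space}
\sup_{t\le s_1}\Bigl|G_\ell(t)-G_\ell(0)-d\int_0^tq(r)\,dr\Bigr|=o(n).
\end{equation}

\head{Step 3 (Dependence on $\ell$)}
We show that
\begin{equation}\label{time}
E[\Delta_\ell(s)\mid\F_\ell]+g_\alpha(s)\ge p(s)q(s)-o(1).
\end{equation}
By \eqref{moment}, the error then vanishes in $L^1$ as well. Let $\Pi$ be the posterior law of $(u_{\ell+1},v_{\ell+1})$, so that
\begin{equation}\label{increment}
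\Delta_\ell=\log\int\frac{K(u,v)}{L_\sigma(u,\xi_{\ell+1})L_s(v,\eta_{\ell+1})}\,\Pi(du,dv).
\end{equation}

We compare this with a scalar model. Let $(u,v)$ be Gaussian with unit variances and correlation $\rho_1$. Let $\mathsf a,\mathsf b$ be their test-channel outputs with parameters $\alpha',\alpha''$, and let $\xi_*,\eta_*$ be their paths at SNRs $\sigma,s$. Put $\hat u=E[u|\mathsf a,\xi_*]$ and $\hat v=E[v|\mathsf b,\eta_*]$. The error variances of these estimates are $a$ and $b$. We claim the following, up to $o(1)$ in a metric for weak convergence.
\begin{itemize}
\item[(i)] After centering at $(\hat u_{\ell+1},\hat v_{\ell+1})$, $\Pi$ equals $\mathcal N(0,a)\otimes\mathcal N(0,b)$.
\item[(ii)] Under $P$ and given $\F_\ell$, $(\hat u_{\ell+1},\xi_{\ell+1},\hat v_{\ell+1},\eta_{\ell+1})$ has the law of $(\hat u,\xi_*,\hat v,\eta_*)$.
\end{itemize}

For (i), work under $P_\ell$. Let $z,z'$ be two independent centered posterior samples of $\bm u$. A sample has the same joint law with the data as $\bm u$ has. So Lemma~\ref{lem:path}(a) gives $|z|^2=da+o(d)$, and $z\cdot z'=o(d)$ because $E(z\cdot z')^2=E\tr\Sigma^2$. The same holds for $\bm v$ with $b$.

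Given $\F_\ell$, the vectors $e_{\ell+1},f_{\ell+1}$ are independent and uniform on unit spheres. For a uniform unit vector $e$ and $|z|^2=O(d)$, the mean of $\exp(\mathrm i\,e\cdot z)$ is $\exp(-|z|^2/2d)+o(1)$. Hence the characteristic function of the centered $\Pi$ at $(t,t')$ has conditional mean $e^{-(at^2+bt'^2)/2}+o(1)$. Using two samples, its squared modulus has conditional mean $e^{-(at^2+bt'^2)}+o(1)$. So it concentrates. This proves (i) under $P_\ell$, and under $P$ by \eqref{transfer}.

For (ii), note that under $P$ and given $\F_\ell$, the remaining bases have density proportional to $\exp(\rho_1\bm u\cdot\bm v/(1-\rho_1^2))$. The law of the six vectors $\bm u,\hat{\bm u},\bm\xi,\bm v,\hat{\bm v},\bm\eta$ is therefore invariant under a common rotation of $\mathbb R^d$. Given also their Gram matrix, their first coordinates are asymptotically centered Gaussian, with the Gram matrix divided by $d$ as covariance. It remains to identify this matrix.

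Within the first triple, the law of large numbers, Lemma~\ref{lem:path}(a), and \eqref{transfer} give, up to $o(d)$,
\[
|\bm u|^2=d,\qquad |\bm\xi|^2=d\sigma(1+\sigma),\qquad \hat{\bm u}\cdot\bm\xi=\bm u\cdot\bm\xi=d\sigma,\qquad \hat{\bm u}\cdot\bm u=|\hat{\bm u}|^2=d(1-a).
\]
The second triple is analogous, and $\bm u\cdot\bm v=d\rho_1+o(d)$. Given $\bm u$ and the second triple, the components of $\hat{\bm u}$ and $\bm\xi$ orthogonal to $\bm u$ are uniformly rotated in $\bm u^\perp$. Their inner products with the second triple are thus $o(d)$. The same holds with the triples exchanged. These are exactly the covariances of the scalar model, which proves (ii).

In the scalar model, put $\mathcal N(\hat u,a)\otimes\mathcal N(\hat v,b)$ in place of $\Pi$. By Bayes' rule, \eqref{increment} becomes $\imath(\mathsf a;\mathsf b)-\imath(\mathsf a;\xi_*)-\imath(\mathsf b;\eta_*)$. Its mean is
\[
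H=g_{\alpha''}(w)-g_\alpha(w)-g_{\alpha''}(s),
\]
where we used $g_{\alpha'}(\sigma)=g_\alpha(w)$.

The integrand in \eqref{increment} is positive and continuous. So \eqref{increment} is jointly lower semicontinuous in $\Pi,\xi_{\ell+1},\eta_{\ell+1},\sigma,s$. The parameters $(a,b,\sigma,s)$ range over a compact set, on which $H$ is continuous. By (i), (ii), and the portmanteau theorem,
\[
E[\max\{\Delta_\ell,-t\}\mid\F_\ell]\ge H-o(1)
\]
for every fixed $t$. By \eqref{moment}, the truncation changes $\Delta_\ell$ by at most $c/t$ in $L^1$. Hence $E[\Delta_\ell|\F_\ell]\ge H-o(1)$. Finally, $\log z\ge1-1/z$ gives
\[
H+g_\alpha(s)=\frac12\log\frac{(1+\alpha w)(1+\alpha''s)}{(1+\alpha s)(1+\alpha''w)}\ge p(s)q(s).
\]
This proves \eqref{time}.

\head{Step 4 (Minimum Principle)}
Let $\mathcal M_\ell(s)=\sum_{i<\ell}(\Delta_i(s)-E[\Delta_i(s)|\F_i])$. This is a martingale, so $E\mathcal M_\ell(s)^2\le cn$ by \eqref{moment}. Fix a small $\kappa>0$ and a smooth probability density $\chi$ supported in $[0,\kappa]$. For $z\in[0,s_1-\kappa]$, write
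\[
[F]_z=\int F(z+r)\chi(r)\,dr,\qquad \Gamma_\ell(z)=[G_\ell-\mathcal M_\ell]_z .
\]
Since $\chi$ and $\chi'$ are bounded, an error that is small in $L^1(ds)$ makes $[\,\cdot\,]_z$ and its derivative small uniformly in $z$. The function $G_{\ell+1}-\mathcal M_{\ell+1}-G_\ell$ has $L^1(ds)$ norm $o(n)$. So \eqref{space}, \eqref{time}, and \eqref{comonotone} give, uniformly in $z$,
\begin{align}
\Gamma'_{\ell+1}(z)&=d\,[q]_z+o(n),\label{slope}\\
\Gamma_{\ell+1}(z)-\Gamma_\ell(z)&\ge[pq]_z-o(1)\ge[p]_z[q]_z-c\kappa-o(1).\label{gain}
\end{align}
For the last inequality, note that $[pq]_z-[p]_z[q]_z$ is half the average of the left-hand side of \eqref{comonotone} under $\chi\otimes\chi$.

Let $z$ minimize $\Gamma_{\ell+1}$. By \eqref{slope} and \eqref{boundary}, there are three cases.
\begin{itemize}
\item If $z$ is interior, then $[q]_z=o(1)$.
\item If $z=0$, then $[q]_z\ge-o(1)$ and $[p]_z\ge-c\kappa$.
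\item If $z=s_1-\kappa$, then $[q]_z\le o(1)$ and $[p]_z\le c\kappa$.
\end{itemize}
In each case \eqref{gain} yields $\min\Gamma_{\ell+1}\ge\min\Gamma_\ell-c\kappa-o(1)$. This error vanishes in $L^1$ on average over $\ell$, because $p,q$ are bounded and the error in \eqref{time} does so. Summing over $\ell$ gives
\[
\min\Gamma_n\ge\min\Gamma_0-c\kappa n-o(n).
\]
Now $\min\Gamma_0\ge\min G_0$, and $\Gamma_n=\log\Xi_n+o(n)$ uniformly. Since $\kappa$ is arbitrary, \eqref{ends} completes the proof.
\end{proof}

\head{Analysis of Unlinkability}
Fix $\T$ with $|\T|\ge2$, and fix $k\in\T$. Put $O_k=(B_k^+,\Theta_k)$, and $O_j=(B_j,\Theta_j)$ for the other $j\in\T$. Let $\xi_j$ be independent paths of $X$, evaluated at $\sigma_j$. For a tuple of observations of $X$, let $\tau$ be the log-density of its joint law relative to the product of the marginals.

Grouping or deleting variables does not increase total correlation. So \eqref{def:link} gives $E\tau(O_\T)\le n\delta$, and $\tau(O_\T)=o(n)$ by \eqref{tail}. By the law of large numbers, $\tau(\xi_\T)=nD_\T+o(n)$.

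Replace $\xi_j$ by $O_j$ one index at a time. Each replacement changes $\tau$ by $\imath(A;O_j)-\imath(A;\xi_j)$, where $A$ consists of the other current entries. This $A$ is an observation of $X$ that does not involve $\Theta_j$, so Lemma~\ref{lem:swap} applies. On the event in \eqref{together}, the minimum in that lemma is bounded below by \eqref{tangent}. On this event, therefore,
\[
\tfrac1n\tau(O_\T)\ge D_\T+\sum_{j\in\T}\bigl(R_{I,j}-g_{\alpha_j}(s_0)\bigr)+R_{S,k}-m\epsilon-o(1).
\]
The event has probability bounded away from zero, so \eqref{reg:set} holds up to $m\epsilon$.

Finally, let $\epsilon\downarrow0$ along a sequence on which all $\alpha_k$ converge. Since $g_\alpha(s)$ increases in $s$, \eqref{storagebound} gives $R_{J,k}\ge R_{I,k}+g_{\alpha_k}(s)-g_{\alpha_k}(s_0)$ in the limit, for every finite $s$. This forces $\alpha_k>0$ and proves \eqref{reg:store}. \qed

\subsection{Achievability Part}
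\noindent{\em Overview}: Each system draws a Gaussian codebook as its seed, quantizes $Y_k$, and publishes a bin index. Bins must be small enough for identification. They must also be large enough that a typical tuple of bins contains many tuples of codewords that could describe one person. The latter condition comes from a multivariate form of the soft-covering lemma (cf.\ \cite{scp}).

\begin{Lemma}\label{lem:cover}
Let $(V_1,\dots,V_t)$ consist of $n$ i.i.d.\ copies of a nondegenerate Gaussian tuple. Let $\lambda_\T$ be the density of $V_\T$ relative to the product of its marginals. For each $k$, independently draw a list of at least $e^{nr_k}$ independent samples of $V_k$. Suppose that $n\sum_{k\in\T}r_k>D(V_\T)$ whenever $|\T|\ge2$. Then the average of $\lambda_{[1:t]}$ over the product of the lists tends to $1$ in $L^1$, exponentially fast.
\end{Lemma}

\begin{proof}
Fix a small $\gamma>0$. Replace $\lambda_{[1:t]}$ by zero wherever some $\lambda_\T$ exceeds $e^{D(V_\T)+n\gamma}$. By Chernoff's bound, this removes exponentially little mean. In the second moment of the truncated average, a pair of tuples that shares at most one entry contributes at most $1$. The pairs that share exactly the entries in $\T$ form a fraction at most $e^{-n\sum_\T r_k}$, and each contributes at most $e^{D(V_\T)+n\gamma}$. So the variance is exponentially small.
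\end{proof}

Take rates satisfying \eqref{reg:set}--\eqref{reg:leak}. Systems with $R_{I,k}=R_{S,k}=0$ use constant outputs and are ignored from now on. Choose $\epsilon>0$ with $(m+1)\epsilon$ smaller than every positive rate, and put
\[
R'_{I,k}=(R_{I,k}-(m+1)\epsilon)^+,\quad R'_{S,k}=(R_{S,k}-(m+1)\epsilon)^+,\quad r_k=g_{\alpha_k}(s_0)-R'_{I,k}-\epsilon .
\]
The left-hand side of \eqref{reg:set} has dropped by at least $(m+1)\epsilon$, so for every nonempty $\T$
\begin{equation}\label{bins}
\sum_{k\in\T}r_k-\max_{k\in\T}R'_{S,k}>D_\T .
\end{equation}

System $k$ enrolls $\lceil e^{nR'_{I,k}}\rceil$ users. Its seed is a codebook of independent standard Gaussian vectors $u(\nu)$, indexed by $\nu=(\nu_1,\nu_2,\nu_3)$. The three indices have rates $R'_{S,k}$, $g_{\alpha_k}(\infty)+\epsilon-r_k$, and $r_k-R'_{S,k}$. The encoder selects $\nu$ with probability proportional to the test-channel ratio $f_{U|Y}(u(\nu)|Y_k)/f_U(u(\nu))$. It outputs $S_k=\nu_1$ and $J_k=\nu_2$. Thus each bin has rate $r_k$, and the storage rate is at most $R_{J,k}+2\epsilon$.

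Replacing each normalizing sum by the size of the codebook defines a probability law $\tilde P$. Under $\tilde P$, the indices are uniform, the selected codewords are the test-channel outputs $U_k$, and all other codewords are independent of the rest. Apply Lemma~\ref{lem:cover} to $(U_k,Y_k)$ with a single sample of $Y_k$. It shows that $\tilde P$ is exponentially close to the true law in total variation.

\head{Analysis of Error Probability}
The decoder searches the bins of all users for a codeword whose test-channel information density with $Z_k$ exceeds $n(g_{\alpha_k}(s_0)-\epsilon/2)$. If exactly one pair of user and codeword passes, it outputs that user and the first index of the codeword.

Under $\tilde P$, the correct codeword passes with probability tending to one. Each other codeword in its bin passes with probability at most $e^{-n(g_{\alpha_k}(s_0)-\epsilon/2)}$. The same bound holds under the true law for the bins of other users, since $Z_k$ is independent of the codebook and their records. The union bound over wrong pairs is $O(e^{-n\epsilon/2})$.

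\head{Analysis of Secrecy Rate and Unlinkability}
Compare the law of $(\Omega,S_k,J_1,\dots,J_m)$ under $\tilde P$ with the product of the true law of $\Omega$ and the uniform law. The density is the average in Lemma~\ref{lem:cover} for $V_j=\Theta_j^\top U_j$. The lists are the bins $J_j$, rotated back, with bin $J_k$ restricted to first index $S_k$. They have rates $r_j$ for $j\ne k$ and $r_k-R'_{S,k}$ for $j=k$.

By \eqref{bins}, $(S_k,J_1,\dots,J_m)$ is exponentially close to uniform and independent of $\Omega$. The alphabets have exponential size, so all conditional entropies are within $o(1)$ of their maxima. This proves \eqref{def:key} for small $\epsilon$, and \eqref{def:link} without the factor $\frac1n$.

\head{Analysis of Privacy-Leakage Rate}
Under $\tilde P$, we have $I(X_k;\nu|Q_k)\le ng_{\alpha_k}(s_1)$ and $H(\nu|J_k,Q_k)\ge nr_k$. Fano's inequality gives $H(\nu|J_k,Q_k,X_k)\le H(\nu|J_k,Q_k,Z_k)=o(n)$. Hence
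\[
I(X_k;J_k|Q_k)=I(X_k;\nu|Q_k)-I(X_k;\nu|J_k,Q_k)\le n(g_{\alpha_k}(s_1)-r_k)+o(n)\le n(R_{L,k}+\epsilon)+o(n).
\]
Passing to the true law changes $H(J_k|Q_k)$ and $H(J_k|Q_k,X_k)$ by $o(1)$.

Since $\epsilon$ is arbitrary, the rates are achievable. If the rates and the $\alpha_k$ do not depend on $k$, this scheme is a common code. \qed

\section{Proof of the Region $\mathcal R_C$ and of Theorem~\ref{thm:aligned}}
\subsection{Converse Part}
\noindent{\em Chosen keys}: The converse in Section IV used only that $B$ and $B^+$ are observations of $Y$, so it remains valid. In addition, $(Q,S)$ is now independent of $Y$. Hence
\[
n\phi^+(\bar s)\le-\log P(J|Q,S)\le\log M_J+o(n).
\]
By \eqref{tangent}, this adds $R_{S,k}$ to the right-hand side of \eqref{storagebound}.

\head{Aligned model}
Fix $\T$ and $k\in\T$. Let $O_k=B_k^+$ and $O_j=B_j$ for $j\neq k$, and let $Z$ be a probe. By \eqref{tail}, \eqref{profiles}, and \eqref{def:link},
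\begin{equation}\label{alignedbound}
n\Bigl(\sum_{j\in\T}R_{I,j}+R_{S,k}\Bigr)\le\sum_{j\in\T}I(O_j;Z)-D(O_\T)+o(n).
\end{equation}
Replace $O_j$ by $Y_j$ one index at a time, and let $A$ denote the other current entries. The part of the right-hand side that involves $O_j$ is $I(O_j;Z)-I(O_j;A)$.

Now $A$ is computed from at most $m-1$ enrollment measurements, whose total SNR is at most $s_2$. We may therefore generate $A$ from $Z$ without changing either mutual information. Then
\[
I(O_j;Z)-I(O_j;A)=I(O_j;Z|A)\le I(Y_j;Z|A)=I(Y_j;Z)-I(Y_j;A).
\]
So no replacement decreases the right-hand side of \eqref{alignedbound}. After all replacements, we obtain \eqref{reg:set} with every $\sigma_j=s_1$. \qed

\subsection{Achievability Part}
\noindent{\em Chosen keys}: As in \cite{itw,yyo}, run the generated-secret scheme and append to $J_k$ the sum of the chosen and generated keys modulo $M_{S,k}$. This adds $R'_{S,k}$ to the storage rate, and the decoder recovers the chosen key by subtraction. The appended symbols are independent, uniform, and independent of all variables of the generated-secret scheme. So the privacy-leakage is unchanged.

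The chosen key $k$ and its appended symbol are in bijection with the pair of chosen and generated keys. Hence the chosen key $k$ and all $m$ records are again exponentially close to uniform given $\Omega$.

\head{Aligned model}
The analysis of the scheme holds for any fixed rotations. Take $\Theta_k=I_n$ and let all $\alpha_k\downarrow0$. \qed

\section{Conclusion and Future Work}
We determined the capacity regions of $m$ unlinkable Gaussian BISs whose coordinates differ by independent Haar rotations. In this model, unlinkability costs each set of systems exactly the total correlation of their Gaussian test channels. For aligned coordinates, we obtained the identification--secrecy region when $(m-1)s_1\le s_2$. The rest of the aligned model is not settled here. In particular, we do not know whether its total identification rate can exceed $C_m^{\rm sum}$, even for two systems with $\rho_1>\rho_2$.

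\begin{thebibliography}{99}
\bibitem{willems} F. Willems, T. Kalker, J. Goseling, and J.-P. Linnartz, ``On the capacity of a biometrical identification system,'' in \emph{Proc. IEEE ISIT}, 2003.
\bibitem{itw} T. Ignatenko and F. M. J. Willems, ``Fundamental limits for privacy-preserving biometric identification systems that support authentication,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.
\bibitem{gk} O. G\"unl\"u and G. Kramer, ``Privacy, secrecy, and storage with multiple noisy measurements of identifiers,'' arXiv:1601.06756.
\bibitem{yyo} V. Yachongka, H. Yagi, and Y. Oohama, ``Biometric identification systems with noisy enrollment for Gaussian source,'' arXiv:2010.10799.
\bibitem{stp} K. Simoens, P. Tuyls, and B. Preneel, ``Privacy weaknesses in biometric sketches,'' in \emph{Proc. IEEE Symp. Security and Privacy}, 2009.
\bibitem{lhp} L. Lai, S.-W. Ho, and H. V. Poor, ``Privacy--security trade-offs in biometric security systems, Part II: Multiple use case,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 6, 2011.
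\bibitem{wrdi} Y. Wang, S. Rane, S. C. Draper, and P. Ishwar, ``A theoretical analysis of authentication, privacy and reusability across secure biometric systems,'' arXiv:1112.5630.
\bibitem{gunlu} O. G\"unl\"u, ``Multi-entity and multi-enrollment key agreement with correlated noise,'' arXiv:2005.08210.
\bibitem{faces} D. McNeely-White, B. Sattelberg, N. Blanchard, and R. Beveridge, ``Canonical face embeddings,'' arXiv:2106.07822.
\bibitem{prc} V. M. Patel, N. K. Ratha, and R. Chellappa, ``Cancelable biometrics: A review,'' \emph{IEEE Signal Process. Mag.}, vol. 32, 2015.
\bibitem{scp} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
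\bibitem{reeves} G. Reeves, ``Additivity of information in multilayer networks via additive Gaussian noise transforms,'' arXiv:1710.04580.
\bibitem{lfsw} Y. Li, Z. Fan, S. Sen, and Y. Wu, ``Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature,'' arXiv:2212.10624.
\bibitem{openai} OpenAI, ``All-temperature pressure for orthogonally invariant Ising spin glasses,'' preprint, github.com/openai/math, 2026.
\bibitem{bm} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Related Fields}, vol. 174, 2019.
\bibitem{mourrat} J.-C. Mourrat, ``Hamilton--Jacobi equations for mean-field disordered systems,'' \emph{Ann. H. Lebesgue}, vol. 4, 2021.
\bibitem{df} P. Diaconis and D. Freedman, ``Asymptotics of graphical projection pursuit,'' \emph{Ann. Statist.}, vol. 12, 1984.
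\bibitem{ls} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001, Chs. 7--8.
\end{thebibliography}

\end{document}
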